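\documentclass[11pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\EE{\mathbb E}
\def\cP{\mathcal P}\def\cK{\mathcal K}
\def\dd{\,{\rm d}}\def\Nx{N_x}\def\Ny{N_y}\def\bk{\bar k}
\def\sint{\int^{\prime}}
\DeclareMathOperator*{\avg}{avg}

\title{Kronecker rank and solution cost\\ of lognormal stochastic Galerkin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Galerkin discretizations of the lognormal diffusion problem yield block-dense linear systems that become harder to precondition as the polynomial degree grows. We study these systems for linear finite elements on uniformly refined meshes in $d$ dimensions ($\Nx$ spatial unknowns) and complete Hermite polynomials of degree $k$ in $M$ parameters ($\Ny$ polynomials).

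First, for smooth nondegenerate Gaussian fields and mesh size $h\le k^{-1/2}$, we determine the best condition number attainable with any sum of $r$ Kronecker products as preconditioner. Up to constant factors it is $\exp(\Theta(\sqrt k\,r^{-2/d}))$. Thus truncation preconditioners of fixed length are not optimal, and $\Theta(k^{d/4})$ Kronecker products are necessary and sufficient for optimality.

Second, for H\"older continuous fields whose expansion coefficients decay like $m^{-p}$ with $p>3/2$, we construct a randomized solver. With high probability it reaches relative energy error $\varepsilon$, using an expected number $O\big((k\Nx+k^{O(1)})\Ny\log(2/\varepsilon)\big)$ of exact arithmetic operations. The cost per unknown is therefore polynomial in $k$ and bounded independently of $h$ and $M$. All constants depend on the field.
\end{abstract}

\section{Introduction}

Partial differential equations with uncertain inputs are a central subject of uncertainty quantification, and the stochastic Galerkin finite element method (SGFEM) is one of the standard ways to discretize them. The method produces a single coupled linear system, so its usefulness depends on how fast that system can be solved. For uniformly elliptic coefficients that are affine in the parameters, this question is well understood. Much less is known for lognormal coefficients, the usual model in subsurface flow.

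Our model problem is
\begin{equation}\label{pde}
-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\RR^d$, $d\le3$, is a bounded Lipschitz polytope and
\begin{equation}\label{coef}
a(x,y)=\exp\Big(b_0(x)+\sum_{m\ge1}b_m(x)y_m\Big)
\end{equation}
with independent standard Gaussian parameters $y_m$. The SGFEM combines $\Nx$ finite element functions with the $\Ny=\binom{M+k}{k}$ Hermite polynomials of total degree at most $k$ in $y_1,\dots,y_M$. Expanding $a$ in Hermite polynomials gives the system matrix
\begin{equation}\label{chaos}
A=\sum_{|\alpha|\le2k}G_\alpha\otimes K_\alpha ,
\end{equation}
with parametric matrices $G_\alpha$ and stiffness matrices $K_\alpha$. There are two difficulties. The sum has $\binom{M+2k}{2k}$ terms and in general fills all $\Ny^2$ blocks of $A$. Moreover, $a$ is neither bounded nor bounded away from zero, so the usual comparison of bilinear forms is unavailable.

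The earliest preconditioner is the \emph{mean-based} one, $P_0=I\otimes K_0$, due to Ghanem and Kruger~\cite{GK} and analyzed by Powell and Elman~\cite{PE}. Ullmann's \emph{Kronecker product preconditioner}~\cite{U} replaces $I$ by a fitted matrix. Soused\'ik and Ghanem~\cite{SG} combined block Gauss--Seidel sweeps with truncation of~\eqref{chaos}. Spectral bounds for block preconditioners can be found in~\cite{PU,Pu,KP}. In the lognormal setting, M\"uller, Ullmann and Lang~\cite[\S5.2]{MUL} report that they know of no practical preconditioner that removes the ill-conditioning in $k$.

Bespalov, Loghin and Youngnoi~\cite{BLY} analyzed \emph{truncation preconditioners}, which keep a few Kronecker products, together with their symmetric block Gauss--Seidel (SBGS) approximations. They proved that both are optimal in the affine case. In the lognormal case they observed iteration counts that grow with $k$ much more slowly than those of $P_0$, and they left the analysis open.

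Other approaches alter the problem. The log-transformation of~\cite{UEE} leads to a different, nonsymmetric Galerkin system. Wan and Yu~\cite{WY} precondition with a Wick-type model that is accurate for small variance or long correlation length. The near-optimal adaptive method of Bachmayr, Eisenmann and Voulis~\cite{BEV} covers exponential coefficients, but with bounded parameters.

In this paper we answer two questions. The first is how good a sum of $r$ Kronecker products can be. Let $\kappa_r$ be the infimum of the condition numbers of $P^{-1}A$ over all symmetric positive definite sums $P$ of this kind, with arbitrary factors. For smooth nondegenerate fields and $h\le k^{-1/2}$, Theorem~\ref{thm:rank} states that
\[
c\exp\big(c\sqrt k\,r^{-2/d}\big)\le\kappa_r\le C\exp\big(C\sqrt k\,r^{-2/d}\big).
\]
The exponent involves the spatial dimension and not the number of parameters. In particular, the question left in~\cite{BLY} has a negative answer. The same is true for the SBGS approximations (Proposition~\ref{prop:sbgs}).

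The second question is whether the system can nevertheless be solved at a cost nearly proportional to its size. Suppose that the field is H\"older continuous and that the standard deviations of the tails of the series in~\eqref{coef} are summable. Theorem~\ref{thm:main} then gives a randomized preconditioner whose condition number is, with high probability, bounded independently of $h$, $M$ and $k$. Its setup and each conjugate gradient (CG) step, including the product with $A$, have expected cost
\[
O\big(k\Nx\Ny+k^{O(1)}\Ny\big).
\]
The main difficulty lies in this cost bound. It rules out dense operations on the parametric space, which cost $\Ny^2$, and inner mean-based iterations, whose condition number is at least $ce^{c\sqrt k}$. We truncate the \emph{exponent} in~\eqref{coef} recursively, until every remaining block has degree at least the square of its number of parameters. We then decouple each block by a new fast transform, which evaluates polynomials on a random tree of complex points and prunes their degree along the way.

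Several ingredients are known. The triangular factorization in Lemma~\ref{lem:shift} appears in~\cite[proof of Lemma~3]{WY}, and the passage to complex variables is the Bargmann transform~\cite{Ba}. Factorizations of Galerkin matrices through quadrature were studied in~\cite{CGI}. Random discretization of polynomial norms is standard in least squares approximation~\cite{CM}, repeated dimension reduction of tensor products is used in~\cite{Ah}, and evaluation on trees one variable at a time is used in computer algebra~\cite{BCHS}. We also use the fictitious space argument~\cite{Ne}, two-level Schwarz theory~\cite{TW}, and the familiar rank bound by diagonal dominance (see, e.g.,~\cite{Al}).

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:rank} treats preconditioners of given Kronecker rank. Nested truncation is introduced in section~\ref{sec:nested} and turned into a solver in section~\ref{sec:solver}. Section~\ref{sec:summary} gives a summary and the limitations of the results.

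\section{Problem formulation}\label{sec:problem}

Throughout, $M,k\ge1$. The letters $c,C$ denote positive constants that depend only on $\Omega$, the mesh family and the coefficient $a$, and $\simeq$ means equivalence up to such constants. Inequalities between Hermitian matrices refer to their quadratic forms. We write $\Lambda(\cdot)$ for the spectrum and $|\cdot|$ for the Euclidean norm, except that $|\alpha|=\sum_m\alpha_m$ for multi-indices. The first $l$ components of a vector $z$ form $z_{\le l}$, and the others form $z_{>l}$.

\subsection{The parametric diffusion coefficient}

We assume throughout that $b_0\in C(\overline\Omega)$ and that $b=(b_m)_{m\ge1}$ is a nonzero map $\overline\Omega\to\ell^2$ with
\begin{equation}\label{holder}
|b(x)-b(x')|\le C|x-x'|^\nu\qquad\text{for some }\nu\in(0,1].
\end{equation}
The mean field $\bar a=\exp(b_0+|b|^2/2)$ then satisfies $\bar a\simeq1$. Define
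\begin{equation}\label{tails}
\sigma_l:=\sup_{x\in\Omega}|b(x)_{>l}|,\qquad \sigma:=\sigma_0,\qquad s_k:=\sum_{0\le l\le\sqrt k}\sigma_l .
\end{equation}
Since $b(\overline\Omega)$ is compact, $\sigma_l$ decreases to zero, and so $s_k=o(\sqrt k)$. If $\|b_m\|_\infty=O(m^{-p})$ with $p>3/2$, then $s_k$ is bounded. This includes the decay rates $p=2$ and $p=4$ used in~\cite{BLY}.

\subsection{Galerkin approximations}

The meshes $\mathcal T_h$ form a nested shape-regular family, obtained by uniform refinement of a fixed simplicial mesh with an interior vertex. The space $X_h\subset H^1_0(\Omega)$ consists of continuous piecewise linear functions, and $\Nx=\dim X_h$. Spatial integrals are computed by evaluating the coefficient at the barycentres $x_T$ of the elements. The parametric basis consists of the orthonormal Hermite polynomials $\psi_\alpha$ with $\alpha\in\mathbb N_0^M$, $|\alpha|\le k$.

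For a vector $b\in\RR^M$, let
\[
[G(b)]_{\alpha\beta}:=\EE\big[e^{b\cdot y-|b|^2/2}\psi_\alpha\psi_\beta\big].
\]
From now on $b(x)$ stands for $(b_1(x),\dots,b_M(x))$. The parameters $y_m$ with $m>M$ integrate out, and the SGFEM matrix is
\begin{equation}\label{A}
A=\sum_{T\in\mathcal T_h}G(b(x_T))\otimes K_T,\qquad [K_T]_{ij}=\bar a(x_T)\int_T\nabla\phi_i\cdot\nabla\phi_j\dd x,
\end{equation}
where $\phi_i$ are the nodal basis functions. The mean stiffness matrix is $K_0=\sum_TK_T$.

We count arithmetic operations in exact arithmetic. Evaluating an elementary function, evaluating $\bar a$ or one $b_m$ at a point, and drawing a uniform random number each count as one operation.

\subsection{Functional analytic framework}

Let $\lambda$ be Lebesgue measure on $\CC^l$ divided by $\pi^l$, the dimension $l$ being clear from the context. A ball of radius $\rho$ has measure $\rho^{2l}/l!$. The monomials $\varphi_\alpha(z)=z^\alpha/\sqrt{\alpha!}$ are orthonormal for
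\[
\langle U,V\rangle:=\int U\overline V e^{-|z|^2}\dd\lambda .
\]
We write $\|\cdot\|$ for the associated norm, $\cP_j$ for the complex polynomials of total degree at most $j$, and $\Pi_j$ for the truncation of a power series to $\cP_j$. For $b\in\CC^M$, put
\[
\|U\|_b^2:=\|U(\cdot+b)\|^2=\int|U(z)|^2e^{-|z-b|^2}\dd\lambda .
\]
A coefficient vector $u$ is identified with $U=\sum_\alpha u_\alpha\varphi_\alpha\in\cP_k$.

\begin{lemma}\label{lem:shift}
\begin{itemize}
\item[(i)] For real $b$, one has $u^*G(b)u=\|U\|_b^2$.
\item[(ii)] For $b,b'\in\CC^M$ and $U\in\cP_j$,
\[
\|U\|_b\le e^{\sqrt j\,|b-b'|}\|U\|_{b'},\qquad \|(b\cdot z)U\|\le|b|\sqrt{j+1}\,\|U\|.
\]
\item[(iii)] A product with $G(b)$ or $G(b)^{-1}$ costs $O(k\Ny)$ operations. Hence a product with $A$ costs $O(k\Nx\Ny)$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
For a polynomial $p$, completing the square gives $\EE[e^{b\cdot y-|b|^2/2}|p(y)|^2]=\EE|p(y+b)|^2$. The unitary map $\psi_\alpha\mapsto\varphi_\alpha$ commutes with partial derivatives, hence with translations. This proves (i).

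On $\cP_j$ we have $\sum_m\|\partial_mU\|^2=\sum_\alpha|\alpha||u_\alpha|^2\le j\|U\|^2$. So $b\cdot\partial$ has norm at most $|b|\sqrt j$. Translation by $b-b'$ equals $\exp((b-b')\cdot\partial)$, and multiplication by $b\cdot z$ is adjoint to $\bar b\cdot\partial$. This proves (ii).

By (i), $G(b)=S_b^TS_b$, where $S_b$ is the matrix of translation by $b$, and $S_b^{-1}=S_{-b}$. Write $S_b$ as the product of the translations in the individual variables. The $m$th factor is unit triangular, with at most $\alpha_m$ off-diagonal entries in column $\alpha$, given by the binomial formula. In total there are at most $\sum_\alpha|\alpha|\le k\Ny$ such entries, which proves (iii).
\end{proof}

By (i), (ii) and~\eqref{holder},
\begin{equation}\label{freeze}
G(b(x))\simeq G(b(x'))\qquad\text{whenever }\sqrt k\,|x-x'|^\nu\le C.
\end{equation}
In particular, \eqref{A} is spectrally equivalent to the exactly integrated matrix when $\sqrt k\,h^\nu\le1$.

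A \emph{slice integral} on $\CC^l$ is formed by fixing the first $m$ coordinates, $0\le m\le l$, and integrating over the others with respect to $\lambda$. The extreme cases are the full integral and point evaluation. An inequality containing the symbol $\sint$ is asserted for every slice integral.

\begin{lemma}\label{lem:slice}
Let $F\in\cP_j$ be a polynomial in $l\ge1$ variables.
\begin{itemize}
\item[(i)] The supremum and the integral over $t\in\CC$ of $\|F(t,\cdot)\|^2e^{-|t|^2}$ are both at most $\|F\|^2$. Consequently, $\sint|F|^2e^{-|z|^2}\le\|F\|^2$.
\item[(ii)] For $\rho\ge0$, one has $\sint\mathbf 1_{\{|z|>\sqrt{j+l}+\rho\}}|F|^2e^{-|z|^2}\le e^{-\rho^2}\|F\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $F(t,\cdot)=\sum_iF_i\,t^i/\sqrt{i!}$, so that $\|F\|^2=\sum_i\|F_i\|^2$. The Cauchy--Schwarz inequality bounds the supremum, and orthonormality gives the integral. Repeating this for each variable proves (i).

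Let $n=j+l$ and $\theta=n/(\sqrt n+\rho)^2\le1$. Applying (i) to $F(\cdot/\sqrt\theta)$ and rescaling, we get $\sint|F|^2e^{-\theta|z|^2}\le\theta^{-n}\|F\|^2$. Hence the left-hand side in (ii) is at most $\|F\|^2$ times
\[
e^{-(1-\theta)(\sqrt n+\rho)^2}\theta^{-n}=e^{-\rho^2-2\rho\sqrt n}\,(1+\rho/\sqrt n)^{2n}\le e^{-\rho^2}.\qedhere
\]
\end{proof}

\section{Preconditioners of given Kronecker rank}\label{sec:rank}

\begin{definition}
For $r\ge1$, let $\kappa_r$ be the infimum of $\lambda_{\max}(P^{-1}A)/\lambda_{\min}(P^{-1}A)$ over all symmetric positive definite matrices $P=\sum_{i=1}^rG^{(i)}\otimes K^{(i)}$ with arbitrary $G^{(i)}\in\RR^{\Ny\times\Ny}$ and $K^{(i)}\in\RR^{\Nx\times\Nx}$.
\end{definition}

We use two assumptions, nondegeneracy and smoothness.
\begin{itemize}
\item[(N)] For some fixed $M_0\le M$, the map $(b_1,\dots,b_{M_0})$ is $C^1$ near a point of $\Omega$ at which its Jacobian has rank $d$.
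\item[(S)] The $b_m$ extend to $C^2$ functions on $\RR^d$ whose values, gradients and Hessians are bounded in norm by numbers $\beta_m$ with $\beta:=\sum_{m\ge1}\beta_m<\infty$.
\end{itemize}
Both hold for the lognormal coefficient tested in~\cite{BLY}. Under (S), we may take $\nu=1$ in~\eqref{holder}. Under (N), there is a closed cube $Q\subset\Omega$ such that
\begin{equation}\label{bilip}
|b(x)-b(x')|\ge c|x-x'|\qquad\text{for }x,x'\in Q.
\end{equation}

\subsection{Lower bounds}

We first exhibit an exponential kernel inside the quadratic form of $A$.

\begin{lemma}\label{lem:test}
Assume (N) and $\sqrt k\,h^\nu\le1$, and let $\tau=\sqrt k/(4\sigma)$. If $k$ exceeds a constant, there are vectors $p_x\in\RR^{\Ny}$ and $v_x\in\RR^{\Nx}$, $x\in Q$, with $|p_x|=1$, $v_x^TK_0v_x=1$ and
\[
(p_{x'}\otimes v_x)^TA\,(p_{x'}\otimes v_x)\simeq e^{2\tau\,b(x)\cdot b(x')}\qquad\text{for }x,x'\in Q.
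\]
\end{lemma}

\begin{proof}
Let $v_x$ represent a normalized nodal basis function supported within distance $Ch$ of $x$. By~\eqref{A} and~\eqref{freeze}, $(p\otimes v_x)^TA(p\otimes v_x)\simeq p^TG(b(x))p$ for every $p$.

Put $g=\tau b(x')$, so that $|g|\le\sqrt k/4$. For real $b$ with $|b|\le\sigma$, we have $\|e^{g\cdot z}\|_b=e^{g\cdot b+|g|^2/2}\ge e^{-\sigma^2/2}$. By Lemma~\ref{lem:shift}(ii),
\[
\|(I-\Pi_k)e^{g\cdot z}\|_b\le\sum_{j>k}e^{\sigma\sqrt j}\frac{|g|^j}{\sqrt{j!}}\le\sum_{j>k}e^{\sigma\sqrt j}\Big(\frac{\sqrt e}{4}\Big)^j\le\tfrac12e^{-\sigma^2/2}
\]
for large $k$. Thus $\|\Pi_ke^{g\cdot z}\|_b\simeq e^{g\cdot b+|g|^2/2}$. Take $p_{x'}=\Pi_ke^{g\cdot z}/\|\Pi_ke^{g\cdot z}\|$, and use this estimate with $b=b(x)$ and with $b=0$.
\end{proof}

\begin{proposition}\label{prop:lower}
If (N) holds and $\sqrt k\,h^\nu\le1$, then $\kappa_r\ge c\exp(c\sqrt k\,r^{-2/d})$ for all $r\ge1$.
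\end{proposition}

\begin{proof}
Choose distinct points $x_0,\dots,x_r\in Q$ on a cubic lattice with spacing $\Delta\simeq r^{-1/d}$. Since $\kappa_r\ge1$, we may assume that $k$ is large and that $\tau\Delta^2\ge1$. Let $P$ be a sum of $r$ Kronecker products with $P\le A\le\kappa P$. Define
\[
Y_{st}:=e^{-\tau|b(x_s)|^2-\tau|b(x_t)|^2}\,(p_{x_t}\otimes v_{x_s})^TP\,(p_{x_t}\otimes v_{x_s}),\qquad 0\le s,t\le r.
\]
Each Kronecker product contributes a matrix of rank at most one to $Y$. So $Y$ is singular and cannot be strictly diagonally dominant. By Lemma~\ref{lem:test},
\[
Y_{ss}\ge c/\kappa,\qquad 0\le Y_{st}\le Ce^{-\tau|b(x_s)-b(x_t)|^2}.
\]
Together with~\eqref{bilip}, this gives
\[
c/\kappa\le C\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-c\tau\Delta^2|j|^2}\le Ce^{-c\tau\Delta^2}.\qedhere
\]
\end{proof}

The proposition covers $P_0$, the Kronecker product preconditioner and every positive definite truncation of~\eqref{chaos}. An SBGS approximation need not have small Kronecker rank, so it requires a separate argument.

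\begin{proposition}\label{prop:sbgs}
Assume (N) and $\sqrt k\,h^\nu\le1$. Let $P=\sum_{\alpha\in\mathcal J}G_\alpha\otimes K_\alpha$, where $\mathcal J\ni0$ is a fixed finite set of multi-indices of degree at most $p$. Write $P=D+L+L^T$, with $D$ block diagonal and $L$ strictly block lower triangular, and let $\widetilde P=(D+L)D^{-1}(D+L^T)$. Then the condition number of $\widetilde P^{-1}A$ is at least $ck^{-p}e^{c\sqrt k}$, where the constants may depend on $\mathcal J$.
\end{proposition}

\begin{proof}
As shown in~\cite[proof of Proposition~5.1]{BLY}, the diagonal of $G_\alpha$ vanishes unless all $\alpha_m$ are even, in which case it is nonnegative and $K_\alpha\ge0$. Hence $D\ge P_0$.

By the three-term recurrence, $G_\alpha$ has a bounded number of nonzero entries in each row and column, each of size $O(k^{p/2})$. Also $-CK_0\le K_\alpha\le CK_0$. Therefore $\|P_0^{-1/2}(D+L)P_0^{-1/2}\|\le Ck^{p/2}$, and $\widetilde P\le Ck^pP_0$. Apply Lemma~\ref{lem:test} at a fixed point $x=x'$ where $(b_1,\dots,b_{M_0})\ne0$. It gives $\lambda_{\max}(\widetilde P^{-1}A)\ge ck^{-p}e^{c\sqrt k}$ for large $k$, and bounded $k$ needs no proof.

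Finally, $\widetilde P=P+LD^{-1}L^T\ge P$, and both $P$ and $A$ have the diagonal block $K_0$ at the index $\alpha=0$. Thus $\lambda_{\min}(\widetilde P^{-1}A)\le1$.
\end{proof}

\subsection{Upper bound}

For $\nu=1$, freezing $b$ on cells of diameter $k^{-1/2}$ gives an optimal preconditioner with $O(k^{d/2})$ terms, by~\eqref{freeze}. Gaussian weights of width $k^{-1/4}$ reduce this number to its square root.

\begin{proposition}\label{prop:upper}
If (S) holds, then $\kappa_r\le C\exp(C\sqrt k\,r^{-2/d})$ for all $h$, $M$ and $r$.
\end{proposition}

\begin{proof}
In this proof, let $\tau=4\beta(\sqrt{k+1}+\sigma)$ and $\mathcal G=\{z\in\CC^M:2\sum_m\beta_m|z_m|\le\tau\}$. For $U\in\cP_k$ and $|b|\le\sigma$, Lemma~\ref{lem:shift}(ii) gives $\|z_mU\|_b\le(\sqrt{k+1}+\sigma)\|U\|_b$. By the Minkowski and Chebyshev inequalities,
\begin{equation}\label{good}
\int_{\mathcal G}|U|^2e^{-|z-b|^2}\dd\lambda\ge\tfrac34\|U\|_b^2 .
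\end{equation}

Fix a cube containing the $1$-neighbourhood of $\Omega$. Divide it into $n^d\le r$ equal cubes with centres $x_j$ and side $\Delta$, where $n=\min\{\lfloor r^{1/d}\rfloor,\lceil k^{1/4}\rceil\}$. Then $c\le\tau\Delta^2\le C(1+\sqrt k\,r^{-2/d})$.

For $z\in\mathcal G$, the gradient and the Hessian of $g_z(x)=2b(x)\cdot\operatorname{Re}z$ have norm at most $\tau$. Hence $f_j(x)=g_z(x)+\tau|x-x_j|^2$ has Hessian between $\tau I$ and $3\tau I$. Its gradient is $2\tau(x^*-x_j)$, where $x^*=x+\nabla g_z(x)/(2\tau)$ lies within distance $1/2$ of $x$. Let $m_j(z)=\min_{\RR^d}f_j$. Taylor's formula gives
\[
\tfrac23\tau|x^*-x_j|^2\le f_j(x)-m_j(z)\le2\tau|x^*-x_j|^2 .
\]
For $x\in\Omega$, some centre satisfies $|x^*-x_j|^2\le d\Delta^2/4$. Since $\tau\Delta^2\ge c$, summation over the lattice yields
\begin{equation}\label{gauss}
e^{-d\tau\Delta^2/2}\,e^{g_z(x)}\le\sum_je^{m_j(z)}e^{-\tau|x-x_j|^2}\le Ce^{g_z(x)}\qquad(x\in\Omega,\ z\in\mathcal G).
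\end{equation}

Define $P=\sum_jG^{(j)}\otimes K^{(j)}$ by
\[
u^*G^{(j)}u=\int_{\mathcal G}|U|^2e^{m_j(z)-|z|^2}\dd\lambda,\qquad
K^{(j)}=\sum_Te^{-\tau|x_T-x_j|^2-|b(x_T)|^2}K_T .
\]
The matrices $G^{(j)}$ are real, because $\mathcal G$ and $m_j$ are invariant under conjugation. Note that $g_z(x)-|z|^2-|b(x)|^2=-|z-b(x)|^2$. Using~\eqref{good} and~\eqref{gauss} to compare the factors of each $K_T$ in $P$ and in $A$, we obtain $\frac34e^{-d\tau\Delta^2/2}A\le P\le CA$.
\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} together prove our first main result.

\begin{theorem}\label{thm:rank}
Assume (N) and (S), and let $h\le k^{-1/2}$. Then, for all $r\ge1$,
\[
c\exp\big(c\sqrt k\,r^{-2/d}\big)\le\kappa_r\le C\exp\big(C\sqrt k\,r^{-2/d}\big),
\]
with constants independent of $h$, $M$, $k$ and $r$. In particular, $\kappa_r$ stays bounded along a sequence of such discretizations if and only if $r/k^{d/4}$ stays bounded away from zero.
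\end{theorem}

\section{Nested truncation preconditioners}\label{sec:nested}

We turn to the solver. Assumptions (N) and (S) are no longer needed. It is convenient to work with an algebraic class of matrices.

\begin{definition}
The class $\cK_n(M,k)$ consists of the matrices $A=\sum_{i=1}^nG(b^i)\otimes K_i$ with the following properties. The vectors $b^i\in\RR^M$ satisfy $|b^i_{>l}|\le\sigma_l$ for all $l\ge0$. The $K_i$ are real positive semidefinite matrices of order at most $n$, and their sum is positive definite. For such $A$, we denote by $A(m,j)\in\cK_n(m,j)$ the matrix formed from the same $K_i$ and the vectors $b^i_{\le m}$ with polynomial degree $j$.
\end{definition}

Discarding the parameters beyond the $m$th in the exponent makes $A$ block diagonal. Most of the blocks may have lower degree than $A$, and those can be truncated further.

\begin{theorem}\label{thm:nested}
For $A\in\cK_n(M,k)$, there is an explicit matrix $P$ with
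\[
e^{-8s_k}P\le A\le e^{8s_k}P
\]
that is block diagonal after a permutation. Each block is either $\sum_iK_i$ or one of the $k$ matrices $A(m_j,j)$, $1\le j\le k$, where $m_j=\min\{M,2^{\lfloor\log_4j\rfloor}\}\le\sqrt j$.
\end{theorem}

\begin{proof}
Start from $A=A(M,k)$. Consider a block $A(m,j)$ with $4^t\le j<4^{t+1}$. If $m\le2^t$, keep it. Otherwise set the components of all $b^i$ beyond the first $2^t$ to zero. By Lemma~\ref{lem:shift}, this changes the quadratic form by a factor of at most $\exp(2^{t+2}\sigma_{2^t})$ in either direction. The translations now act only on the first $2^t$ variables. So the block splits into the blocks $A(2^t,j-|\beta|)$, one for each value $\beta$ of $\alpha_{>2^t}$.

Blocks of degree zero equal $\sum_iK_i$. Blocks of degree at least $4^t$ have the required form. The remaining blocks are treated in the same way, with a smaller $t$. Each $t$ occurs at most once in the history of a block, and by monotonicity of $\sigma_l$,
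\[
\sum_{2^t\le\sqrt k}2^{t+2}\sigma_{2^t}\le8s_k.\qedhere
\]
\end{proof}

\section{Modified nested truncation preconditioners}\label{sec:solver}

The blocks in Theorem~\ref{thm:nested} can have up to $\sqrt k$ parameters, so they are too large to factorize. In \S\S\ref{sec:tree}--\ref{sec:cost} we construct an approximate inverse for one block. There we assume that
\begin{equation}\label{few}
A\in\cK_n(M,k),\qquad M^2\le k .
\end{equation}
We fix a failure probability $\delta\in(0,1)$ and set
\begin{gather*}
\bk=k+\lceil8\sigma\sqrt k+64\sigma^2\rceil,\qquad \eta=e^{-\sigma^2}/16,\qquad \rho_M=\sigma+\sqrt{2\log(M/\eta)},\\
q=\Big\lceil\big(\sqrt{\bk+M}+\rho_M\big)^2\Big\rceil,\qquad
\rho_l=\sigma+\sqrt{4\sigma_l\sqrt q+2\log(M/\eta)}\quad(1\le l<M).
\end{gather*}
Note that $\bk+M\le q\le k+C\sqrt{k\log2k}\le Ck$. We also write $g_b(z)=e^{-|z-b|^2/2}$.

\subsection{Pruned evaluation on a random tree}\label{sec:tree}

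Let $z\in\CC^M$, $|\alpha|\le\bk$ and $1\le l\le M$. We call $\alpha$ \emph{$l$-admissible at $z$} if
\begin{equation}\label{adm}
|z_{\le l}|\le\sqrt{\bk-|\alpha_{>l}|+l}+\rho_l .
\end{equation}
This condition involves only $z_{\le l}$ and $\alpha_{>l}$. For $U\in\cP_{\bk}$, the \emph{pruned value} $JU(z)$ is the sum of $u_\alpha\varphi_\alpha(z)$ over those $\alpha$ that are $l$-admissible at $z$ for every $l$. The map $J$ is linear. The condition for $l=M$ shows that $JU(z)=0$ when $|z|^2>q$.

\begin{lemma}\label{lem:prune}
Let $b\in\CC^M$ satisfy $|b_{>l}|\le\sigma_l$ for all $l\ge0$. Then
\[
\sint|JU-U|^2g_b^2\le\eta^2\|U\|_b^2\qquad\text{for all }U\in\cP_{\bk}.
\]
\end{lemma}

\begin{proof}
In this proof $\sigma_M$ is read as $0$. Write $U-JU=\sum_{l=1}^MW_l$, where $W_l(z)$ collects the terms that violate~\eqref{adm} at level $l$ and satisfy it at all later levels. By the triangle inequality, it suffices to prove that $\sint|W_l|^2g_b^2\le(\eta/M)^2\|U\|_b^2$.

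For $l<M$, the function $W_l$ vanishes unless $|z|^2\le q$. Hence, for every $l$,
\begin{equation}\label{split}
|W_l|^2g_b^2\le e^{2\sigma_l\sqrt q}\,|W_l|^2\,e^{-|z_{>l}|^2}\,e^{-|z_{\le l}-b_{\le l}|^2}.
\end{equation}
Expand $U=\sum_\beta U_\beta(z_{\le l})\varphi_\beta(z_{>l})$, where $\deg U_\beta\le j_\beta:=\bk-|\beta|$. For fixed $z_{\le l}$, let $V_l$ be the polynomial in the remaining variables that consists of the terms violating~\eqref{adm} at level $l$. Then
\[
\|V_l\|^2=\sum_\beta\mathbf 1_{\{|z_{\le l}|>\sqrt{j_\beta+l}+\rho_l\}}\,|U_\beta(z_{\le l})|^2 .
\]
For $i>l$, form $V_i$ from $V_{i-1}$ by substituting $z_i$ and deleting the monomials that are not $i$-admissible. Then $V_M=W_l(z)$. Deleting monomials does not increase $\|\cdot\|$. So by Lemma~\ref{lem:slice}(i), the supremum and the integral over $z_i$ of $\|V_i\|^2e^{-|z_i|^2}$ are at most $\|V_{i-1}\|^2$.

We use this to eliminate $z_M,\dots,z_{l+1}$ from~\eqref{split}, in that order. What remains is $e^{2\sigma_l\sqrt q}$ times a slice integral on $\CC^l$ of $\|V_l\|^2e^{-|z_{\le l}-b_{\le l}|^2}$. Translate by $b_{\le l}$, which has norm at most $\sigma$, and apply Lemma~\ref{lem:slice}(ii) to each $U_\beta(\cdot+b_{\le l})$. This gives
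\[
\sint|W_l|^2g_b^2\le e^{2\sigma_l\sqrt q-(\rho_l-\sigma)^2}\,\|U\|^2_{(b_{\le l},0)}\le e^{4\sigma_l\sqrt q-(\rho_l-\sigma)^2}\|U\|_b^2=(\eta/M)^2\|U\|_b^2,
\]
where the second inequality uses Lemma~\ref{lem:shift}(ii) and $\bk\le q$.
\end{proof}

We now choose the evaluation points. Let $Z_0$ consist of $R$ roots, each a copy of the single point of $\CC^0$. For each $z\in Z_{l-1}$, draw $q$ independent points $t$ uniformly from the disc $|t|^2\le q$. The children $(z,t)$ with $|z|^2+|t|^2\le q$ form $Z_l\subset\CC^l$. The disc has $\lambda$-measure $q$, so by induction
\begin{equation}\label{intensity}
\EE\sum_{z\in Z_l}F(z)=R\int_{|z|^2\le q}F\dd\lambda\qquad\text{for Borel }F\ge0.
\end{equation}
Let $\mu$ be the measure that gives mass $1/R$ to each leaf $z\in Z_M$.

We use the matrix Bernstein inequality~\cite[Theorem~1.4]{Tr} in the following form. If $X_i$ are independent centred Hermitian matrices of order $D$ with $\|X_i\|\le a$ and $\|\sum_i\EE X_i^2\|\le v$, then
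\begin{equation}\label{bern}
\mathbb P\Big(\big\|\textstyle\sum_iX_i\big\|\ge t\Big)\le2D\exp\Big(-\dfrac{t^2/2}{v+at/3}\Big).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\Phi$ be a linear map from a $D$-dimensional Hilbert space to Borel functions on $\CC^M$ that vanish for $|z|^2>q$. Suppose that $\sint|\Phi v|^2\le\|v\|^2$ for all $v$, and let $0<\epsilon\le1$. Then, with probability at least $1-2DM\exp(-R\epsilon^2/(5M^2))$,
\[
\Big|\int|\Phi v|^2\dd\mu-\int|\Phi v|^2\dd\lambda\Big|\le\epsilon\|v\|^2\qquad\text{for all }v .
\]
\end{lemma}

\begin{proof}
For $z\in\CC^l$, let $Y_l(z)$ be the matrix of the form $v\mapsto\int|\Phi v(z,\cdot)|^2\dd\lambda$. Then $0\le Y_l(z)\le I$, and $Y_l(z)=0$ for $|z|^2>q$. Put $Q_l=R^{-1}\sum_{z\in Z_l}Y_l(z)$. We have to show that $\|Q_M-Q_0\|\le\epsilon$.

Condition on the first $l-1$ levels. Then $Q_l$ is a sum of independent matrices between $0$ and $I/R$, one for each point drawn, and its mean is $Q_{l-1}$. If $\|Q_{l-1}\|\le2$, then~\eqref{bern} applies to the centred summands with $a=1/R$ and $v=2/R$. Hence $\|Q_l-Q_{l-1}\|\ge\epsilon/M$ has conditional probability at most $2D\exp(-R\epsilon^2/(5M^2))$. Since $\|Q_0\|\le1$, the condition $\|Q_{l-1}\|\le2$ holds up to the first level at which this event occurs. A union bound over that level finishes the proof.
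\end{proof}

From now on $\omega$ ranges over the $(\bk+1)$th roots of unity. We take
\begin{equation}\label{R}
R=\Big\lceil45M^2\eta^{-2}\log\frac{2DMn(\bk+1)}{\delta}\Big\rceil,\qquad D=2\dim\cP_{\bk}\le2(\bk+1)^M .
\end{equation}

\begin{proposition}\label{prop:mz}
With probability at least $1-\delta$, the following hold for all vectors $b=\bar\omega b^i$ and all $U,V\in\cP_{\bk}$:
\begin{gather}
\int|JU|^2g_{\pm b}^2\dd\mu\le2\|U\|_{\pm b}^2,\label{mz1}\\
\Big|\int JU\,\overline{JV}\,e^{-|z|^2}\dd\mu-\langle U,V\rangle\Big|\le\tfrac14\|U\|_b\|V\|_{-b}.\label{mz2}
\end{gather}
\end{proposition}

\begin{proof}
Fix $b$. Give $\cP_{\bk}\oplus\cP_{\bk}$ the norm $(\|U\|_b^2+\|V\|_{-b}^2)^{1/2}$, and put $\Phi(U,V)=g_bJU+g_{-b}JV$. By Lemmas~\ref{lem:slice}(i) and~\ref{lem:prune}, $\sint|\Phi v|^2\le2(1+\eta)^2\|v\|^2\le3\|v\|^2$. Apply Lemma~\ref{lem:sample} to $\Phi/\sqrt3$ with $\epsilon=\eta/3$. By~\eqref{R}, with probability at least $1-\delta$, the Hermitian form $\int\Phi v\,\overline{\Phi v'}\dd(\mu-\lambda)$ has norm at most $\eta$ for all $n(\bk+1)$ choices of $b$.

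Its diagonal blocks give~\eqref{mz1}, because $(1+\eta)^2+\eta\le2$. Its off-diagonal block and Lemma~\ref{lem:prune} give
\[
\Big|\int JU\,\overline{JV}g_bg_{-b}\dd\mu-\int U\overline Vg_bg_{-b}\dd\lambda\Big|\le(3\eta+\eta^2)\|U\|_b\|V\|_{-b}.
\]
Since $g_bg_{-b}=e^{-|z|^2-|b|^2}$ and $4\eta e^{\sigma^2}=1/4$, this implies~\eqref{mz2}.
\end{proof}

\subsection{Spectral analysis}

Let $U_j$ denote the homogeneous part of degree $j$ of a polynomial $U$. Define
\[
E:\cP_k\to\bigoplus_{z\in Z_M}\CC^{k+1},\qquad (EU)_z=R^{-1/2}e^{-|z|^2/2}\big(JU_0(z),\dots,JU_k(z)\big).
\]
For $\xi_z\in\CC^{k+1}$, write $\xi_z(\omega)=\sum_{j=0}^k\xi_{z,j}\omega^j$. For real $b$, let $\Theta(b)$ be the Hermitian matrix with quadratic form
\[
\xi^*\Theta(b)\xi=\sum_{z\in Z_M}\avg_\omega|\xi_z(\omega)|^2\,e^{|z|^2-|\omega z-b|^2}.
\]
It is positive definite and block diagonal, with one Toeplitz block of order $k+1$ for each leaf. Our approximate inverse of $A$ is the entrywise real part of
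\begin{equation}\label{B}
B=\mathbf E^*\mathbf\Theta^{-1}\mathbf E,\qquad \mathbf E=E\otimes I,\qquad\mathbf\Theta=\sum_{i=1}^n\Theta(b^i)\otimes K_i .
\end{equation}
Applying $\mathbf\Theta^{-1}$ means solving one independent system of order at most $(k+1)n$ at each leaf.

To analyze $B$, we need a lemma about the dual norm
\[
\|F\|_{b,*}:=\sup_{0\ne U\in\cP_k}|\langle U,F\rangle|/\|U\|_b .
\]
This lemma is the reason for introducing $\bk$.

\begin{lemma}\label{lem:ext}
Let $b\in\RR^M$ with $|b|\le\sigma$, and let $F\in\cP_k$. There is $V\in\cP_{\bk}$ with $\Pi_kV=F$ and $\|V\|_{-b}\le2\|F\|_{b,*}$.
\end{lemma}

\begin{proof}
On $\cP_k$, the adjoint of translation by $-b$ is $F\mapsto\Pi_k(e^{-b\cdot z}F)$. Thus $F'=\Pi_k(e^{-b\cdot z}F)$ satisfies $\|F'\|=\|F\|_{b,*}$. Put $V=\Pi_{\bk}(e^{b\cdot z}F')$. Then $\Pi_kV=F$. Moreover, $\|e^{b\cdot z}F'\|_{-b}=e^{-|b|^2/2}\|F'\|$, and
\[
e^{b\cdot z}F'-V=\sum_{i>\bk-k}(I-\Pi_{\bk})\frac{(b\cdot z)^iF'}{i!}.
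\]
For $i\ge8\sigma\sqrt k+64\sigma^2$, we have $\sigma\sqrt{k+i}\le i/8$. The $i$th term has degree at most $k+i$. By Lemma~\ref{lem:shift}(ii), its $\|\cdot\|_{-b}$-norm is at most
\[
e^{i/8}\frac{(i/8)^i}{i!}\|F'\|\le2^{-i}\|F'\|.
\]
Summing over $i$ gives $\|V\|_{-b}\le2\|F'\|$.
\end{proof}

\begin{proposition}\label{prop:spec}
If~\eqref{mz1} and~\eqref{mz2} hold, then $\frac18A^{-1}\le\operatorname{Re}B\le8e^{2\sigma^2}A^{-1}$.
\end{proposition}

\begin{proof}
Fix $b=b^i$, and write $G=G(b)$, $\Theta=\Theta(b)$. We claim that
\begin{equation}\label{three}
E^*\Theta E\le2G,\qquad EGE^*\le8e^{2\sigma^2}\Theta,\qquad(E^*E-I)G(E^*E-I)\le\tfrac14G .
\end{equation}
Put $U^\omega(z)=U(\omega z)$. Then $JU^\omega=\sum_j\omega^jJU_j$ and $\|U^\omega\|_{\pm\bar\omega b}=\|U\|_{\pm b}$. By~\eqref{mz1},
\[
(EU)^*\Theta(EU)=\avg_\omega\int|JU^\omega|^2g_{\bar\omega b}^2\dd\mu\le2\|U\|_b^2,
\]
which is the first claim.

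Let $F\in\cP_k$, and take $V$ from Lemma~\ref{lem:ext}. The functions $\omega^j$, $0\le j\le\bk$, are orthonormal for the average over $\omega$, and $V_j=F_j$ for $j\le k$. Therefore
\begin{equation}\label{pair}
\langle E^*\xi,F\rangle=R^{-1/2}\sum_{z\in Z_M}e^{-|z|^2/2}\avg_\omega\xi_z(\omega)\overline{JV^\omega(z)} .
\end{equation}
We apply the Cauchy--Schwarz inequality, the identity $|\omega z-b|^2-2|z|^2=2|b|^2-|\omega z+b|^2$, and~\eqref{mz1}. This gives
\[
|\langle E^*\xi,F\rangle|^2\le(\xi^*\Theta\xi)\,e^{2|b|^2}\avg_\omega\int|JV^\omega|^2g^2_{-\bar\omega b}\dd\mu\le8e^{2\sigma^2}(\xi^*\Theta\xi)\,\|F\|_{b,*}^2 .
\]
The second claim follows by duality.

Now take $\xi=EU$ in~\eqref{pair}, with $U\in\cP_k$. Since $\langle U,F\rangle=\langle U,V\rangle=\langle U^\omega,V^\omega\rangle$, inequality~\eqref{mz2} yields
\[
|\langle(E^*E-I)U,F\rangle|\le\tfrac14\|U\|_b\|V\|_{-b}\le\tfrac12\|U\|_b\|F\|_{b,*},
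\]
which proves the third claim.

The map $E$ does not depend on $i$. Taking Kronecker products with $K_i\ge0$ and summing, we see that~\eqref{three} holds with $(\mathbf E,\mathbf\Theta,A)$ in place of $(E,\Theta,G)$. By the third inequality, $\mathbf E^*\mathbf E$ is invertible, and its inverse has norm at most $2$ in the norm induced by $A$. In particular, $\mathbf E^*$ is onto, and
\[
u^*B^{-1}u=\min\{\xi^*\mathbf\Theta\xi:\ \mathbf E^*\xi=u\}.
\]
By the second inequality, this minimum is at least $u^*Au/(8e^{2\sigma^2})$. By the first, applied with $\xi=\mathbf E(\mathbf E^*\mathbf E)^{-1}u$, it is at most $8u^*Au$. This proves the bounds for $B$. Since $A$ is real, they also hold for $\overline B$, and hence for $\operatorname{Re}B$.
\end{proof}

\subsection{Implementation. Complexity considerations}\label{sec:cost}

The values $JU(z)$, $z\in Z_M$, are computed in one pass through the tree:
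\begin{enumerate}
\item store $U$ at every root;
\item at a node $(z,t)\in Z_l$, substitute $t$ for the $l$th variable in the polynomial stored at the parent $z$, and delete the monomials that are not $l$-admissible.
\end{enumerate}
The adjoint map is applied by running these steps backwards, at the same cost.

\begin{proposition}\label{prop:cost}
Under~\eqref{few}, the expected cost of setting up~\eqref{B} and applying it to one vector is at most $Ce^{Cs_k}k^7n^3\Ny\log(2kn/\delta)$.
\end{proposition}

\begin{proof}
Let $W$ be the number of nodes plus the total number of coefficients stored at them. A node has at most $q\le Ck$ children, so generating the tree or making one pass costs $O(kW)$. Applying $\mathbf E$ or $\mathbf E^*$ takes at most $(k+1)n$ passes. Assembling and factorizing $\mathbf\Theta$ costs $O(k^3n^3)$ per leaf. The total is $O(k^3n^3W)$, and it remains to show that
\begin{equation}\label{W}
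\EE W\le Ce^{Cs_k}k^4\Ny\log(2kn/\delta).
\end{equation}
We use the elementary bound
\begin{equation}\label{binom}
\binom{k+s+M}{M}=\Ny\prod_{i=1}^M\Big(1+\frac s{k+i}\Big)\le\Ny e^{sM/k}.
\end{equation}
By~\eqref{intensity}, the expected number of nodes at level $l$ is
\[
Rq^l/l!\le R\binom{q+M}M\le R\Ny e^{C\sqrt{\log2k}}\le CRk\Ny .
\]
The roots store $R\binom{\bk+M}{M}\le CR\Ny$ coefficients.

Let $l\ge1$ and $\Delta_l=\lceil l+l\rho_l^2\rceil$. A coefficient with index $\beta=\alpha_{>l}$ is stored at $z\in Z_l$ only if $|z|\le\sqrt{j+l}+\rho_l$, where $j=\bk-|\beta|$. Since $(\sqrt{j+l}+\rho_l)^2\le(1+1/l)(j+\Delta_l)$, this ball has measure at most
\[
e\,\frac{(j+\Delta_l)^l}{l!}\le e\binom{j+\Delta_l+l}{l}.
\]
The binomial coefficient counts the multi-indices in $l$ variables of degree at most $\bk+\Delta_l-|\beta|$. Summing over $\beta$ and using~\eqref{intensity} and~\eqref{binom}, we bound the expected number of coefficients at level $l$ by
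\[
eR\binom{\bk+\Delta_l+M}{M}\le eR\Ny\exp\big(M(\bk-k+\Delta_l)/k\big).
\]
We have $l\le M\le\sqrt k$, $l\sigma_l\le s_k$ and $\rho_l^2\le2\sigma^2+8\sigma_l\sqrt q+4\log(M/\eta)$. So the exponent is at most $C+Cs_k+4\log M$. Altogether, $\EE W\le Ce^{Cs_k}(M+1)Rk^2\Ny$. By~\eqref{R}, $(M+1)R\le Ck^2\log(2kn/\delta)$, and~\eqref{W} follows.
\end{proof}

\subsection{The complete preconditioner}

We now drop the restriction $M^2\le k$.

\begin{proposition}\label{prop:coarse}
For every $A\in\cK_n(M,k)$, a randomized algorithm produces a real symmetric matrix $B$ such that, with probability at least $1-\delta$,
\[
\Lambda(BA)\subset\big[\tfrac18e^{-8s_k},\ 8e^{2\sigma^2+8s_k}\big].
\]
The expected cost of the setup and one application is at most $Ce^{Cs_k}k^7n^3\Ny\log(2kn/\delta)$.
\end{proposition}

\begin{proof}
Take $P$ from Theorem~\ref{thm:nested}. Invert the blocks $\sum_iK_i$ by Cholesky factorization. For each of the at most $k$ other distinct blocks, construct~\eqref{B} once, with failure probability $\delta/k$, and use its real part for all copies of that block. The spectral bound follows from Propositions~\ref{prop:mz} and~\ref{prop:spec}. The cost bound follows from Proposition~\ref{prop:cost}, since $s_j\le s_k$ for $j\le k$ and the parametric dimensions of the blocks add up to $\Ny$.
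\end{proof}

The factor $n^3$ is affordable because this algorithm is needed only on a coarse mesh that does not depend on $h$. This leads to our second main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{holder}, and let $A$ be the SGFEM matrix~\eqref{A}. Let $\delta\in(0,1)$ and $\gamma=7+3d/(2\nu)$. For all $h$, $M$ and $k$, a randomized algorithm produces a real symmetric matrix $B$ such that
\[
\Lambda(BA)\subset\big[ce^{-8s_k},\,Ce^{8s_k}\big]
\]
with probability at least $1-\delta$. The expected cost of setting up $B$ and of multiplying a vector by $A$ and by $B$ is at most
\[
C\big(k\Nx+e^{Cs_k}k^\gamma\log(2k/\delta)\big)\Ny .
\]
\end{theorem}

\begin{proof}
Let $\mathcal T_H$ be the coarsest mesh of the family with $\sqrt k\,H^\nu\le1$. On this mesh and on all coarser ones, the matrix~\eqref{A} belongs to $\cK_n(M,k)$ with $n\le Ck^{d/(2\nu)}$. If $h\ge H$, the theorem follows from Proposition~\ref{prop:coarse} and Lemma~\ref{lem:shift}(iii).

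Let $h<H$. Denote by $A_H$ the matrix~\eqref{A} on $\mathcal T_H$, and by $B_H$ its approximate inverse from Proposition~\ref{prop:coarse}. By~\eqref{freeze}, $A_H$ is spectrally equivalent to the restriction of $A$ to the coarse space.

For each vertex $x_i$ of $\mathcal T_H$, including those on the boundary, let $\theta_i$ be its hat function and $\Omega_i$ its patch. Put $X_i=X_h\cap H^1_0(\Omega_i)$ and $G_i=G(b(x_i))$. Let $C_i$ be a standard symmetric multigrid preconditioner for the Dirichlet Laplacian on $X_i$. It is uniformly spectrally equivalent to the inverse stiffness matrix and costs $O(\dim X_i)$ operations (see, e.g.,~\cite{Os}). With $I_H$ and $I_i$ denoting the inclusions of the coarse and local spaces, set
\[
B=I_HB_HI_H^T+\sum_iI_i\,(G_i^{-1}\otimes C_i)\,I_i^T .
\]
By Lemma~\ref{lem:shift}(iii), the local terms and the transfers cost $O(k\Nx\Ny)$ operations. Together with Proposition~\ref{prop:coarse}, this gives the cost bound.

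Regard a coefficient vector as a function $v\in X_h^{\Ny}$. The additive Schwarz identity~\cite[Chapter~2]{TW} reads
\begin{equation}\label{schwarz}
v^TB^{-1}v=\min_{v=v_H+\sum_iv_i}\Big(v_H^TB_H^{-1}v_H+\sum_iv_i^T(G_i\otimes C_i^{-1})v_i\Big).
\end{equation}
By~\eqref{freeze}, $G(b(x))\simeq G_i$ on the union $\widetilde\Omega_i$ of the coarse elements that touch $\overline\Omega_i$. So the $i$th local term in~\eqref{schwarz} is equivalent to the squared energy norm $\|v_i\|_A^2$. The patches have bounded overlap, and hence every decomposition satisfies
\[
\|v\|_A^2\le C\Big(\|v_H\|_A^2+\sum_i\|v_i\|_A^2\Big).
\]

Conversely, for a scalar function $v\in X_h$, let $v_H$ be its Scott--Zhang interpolant~\cite{SZ}, and let $v_i\in X_i$ be the nodal interpolant of $\theta_i(v-v_H)$. Then $v=v_H+\sum_iv_i$, and the standard local estimates~\cite[Chapter~3]{TW} give
\[
\|\nabla v_H\|_{L^2(\Omega_i)}+\|\nabla v_i\|_{L^2(\Omega_i)}\le C\|\nabla v\|_{L^2(\widetilde\Omega_i)}.
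\]
Decompose a vector-valued $v$ componentwise in this way. The decomposition is linear, so the last estimate applies to the components of $G_i^{1/2}v$. Squaring and summing over the components and over $i$ yields $\|v_H\|_A^2+\sum_i\|v_i\|_A^2\le C\|v\|_A^2$. Inserting both inequalities and the bounds for $B_HA_H$ into~\eqref{schwarz} completes the proof.
\end{proof}

The standard CG error estimate now bounds the cost of a complete solve.

\begin{corollary}\label{cor:solve}
Assume~\eqref{holder} and $\sum_l\sigma_l<\infty$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the CG method preconditioned by $B$ reduces the energy error by the factor $\varepsilon$ within $C\log(2/\varepsilon)$ steps, for every right-hand side. The expected cost of the setup and these steps is at most
\[
C\big(k\Nx+k^\gamma\log(2k/\delta)\big)\Ny\log(2/\varepsilon),
\]
where $C$ is independent of $h$, $M$ and $k$.
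\end{corollary}

\begin{remark}
If only $\sigma_l=O(1/l)$, then $s_k=O(\log2k)$, and the cost per unknown is still polynomial in $k$. Under~\eqref{holder} alone it is $e^{o(\sqrt k)}$, for fixed $\varepsilon$ and $\delta$. In both cases the bound is uniform in $h$ and $M$.
\end{remark}

\section{Summary and future work}\label{sec:summary}

The optimality of truncation preconditioners established in~\cite{BLY} for affine coefficients does not extend to lognormal ones. For smooth nondegenerate fields and $h\le k^{-1/2}$, an optimal sum of Kronecker products needs of order $k^{d/4}$ terms, and that many suffice. For H\"older fields with $\sum_l\sigma_l<\infty$, nested truncation of the exponent and pruned evaluation on a random tree solve the system at an expected cost per unknown that is polynomial in $k$, uniformly in $h$ and $M$.

These are complexity results in exact arithmetic. We have not studied rounding errors or run numerical experiments. The exponent $\gamma$ is large and has not been optimized, and the constants grow exponentially with the variance $\sigma^2$. We therefore do not claim that the coarse solver is competitive at the small degrees used in current computations. It remains open whether a polynomial cost per unknown is attainable for every H\"older field, and what the sharp Kronecker rank is for rough fields.

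\end{document}
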